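# Greedy importance sampling with near-optimal weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy importance sampling follows a deterministic search through $m$ points from each proposal draw. It is unbiased for every admissible choice of auxiliary weights, but the known weights can have arbitrarily larger variance than the best ones. We give an unbiased procedure that competes with the best weights on every problem. If some weighting has relative variance $V\ge1$, the procedure reaches relative error $\delta$ with work $O((mV+S)/\delta^2)$, where $S$ bounds the size of the trees formed by merging search paths. No algorithm does better in the worst case, even a biased one. For searches that do not merge we determine the optimal work for every $V\ge0$. The procedures apply in discrete and continuous spaces and allow steps that change volume.

## 1 Introduction

Importance sampling estimates $\mathrm E_Pf$ from draws of a proposal $Q$. It performs badly when $Q$ seldom visits the points where $|fP|$ is large, and one remedy is to search for those points. Schuurmans [Sch99] showed that this can be done without bias, mainly in one dimension. Schuurmans and Southey [SS00] proved unbiasedness in many dimensions, where search paths merge, and in $\mathbb R^d$ for fixed axis-parallel steps. They left the analysis of variance open. A sequel [SSG02] removed the free parameters and added a regularization step that reduces variance.

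Later work has concentrated on invertible dynamics. Rotskoff and Vanden-Eijnden [RV19] average over whole trajectories of a flow, which never increases variance, and Cao and Vanden-Eijnden [CV22] construct flows of zero variance. The NEO estimator [TJL+21] uses finite pieces of the orbits of a diffeomorphism. It is unbiased, and its variance is bounded by a $\chi^2$-divergence from a mixture proposal. Integrator snippets [ACZ24] develop related estimators within sequential Monte Carlo. Similar families of weights appear in survey sampling [PZ20]. To our knowledge, none of this work competes with the best weights for a given merging search, or determines the cost of doing so.

This paper does both. Let $Z=\mathrm E_P|f|$. Let $M^*$ be the least second moment with which any auxiliary weights estimate $Z$ from blocks of $m$ points. These weights may be tailored to the whole problem. Let $S$ bound the number of points that lead to any one point in fewer than $2m$ steps.

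- **Main result.** For every budget $L\ge2S$ there is an unbiased estimator of $\mathrm E_Pf$ with expected work $O(L)$ and
$$\operatorname{Var}\le\frac{4mM^*+18SZ^2}{L}.$$
It is not told $M^*$ or $Z$. Someone given the best weights for free would estimate $Z$ with variance about $m(M^*-Z^2)/L$. So the price of not knowing the weights is additive, and it is only a constant factor once $M^*/Z^2\ge S/m$.
- **Optimality.** Both terms are necessary, for all algorithms.
- **Searches that do not merge.** With $n\ge2m$ points per draw we obtain second moment at most $(1+16m^2/n^2)M^*$. This is a comparison with, among others, every NEO estimator on the same blocks.
- **Comparison at similar cost.** For any search, $2m$ points per draw give at most twice the second moment of the estimator of [SS00], whatever its parameter $b$, and at most twice that of plain importance sampling. The gain over both can be arbitrarily large.

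For $f$ of varying sign, every comparison is with the rival estimator applied to $|f|$.

Two ideas are involved. We smooth the integrand and the proposal along the search with two different windows. We then use a queue on the search tree to decide, from a small part of the tree, whether the rest is worth inspecting. Ratios of sums along an orbit go back to [RV19], randomly placed windows to Neal [Nea94], and randomly truncated exploration to Chazelle, Rubinfeld and Trevisan [CRT05].

We treat discrete spaces first. Section 2 sets up the benchmark, Section 3 introduces the windows, and Section 4 proves the main result. Section 5 gives the lower bounds. Section 6 covers continuous spaces, and Section 7 uses that generality for the comparison at similar cost. One calculation is left to the appendix.

## 2 Importance sampling with search

Let $X$ be countable, put $g=fP$, and assume $0<Z=\sum_x|g(x)|<\infty$. A *search* is a map $T$ that gives the next point visited. Wherever the search stops we append an infinite chain of dummy points with $g=Q=0$, so $T$ is defined everywhere.

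The *predecessors* of $y$ are the points $x$ with $Tx=y$. There are finitely many, listed in a fixed order. The search is *non-merging* if no point has more than one. It is *greedy* if each step maximizes $|g|$ over the current point and its neighbors, with ties broken by a fixed rule. Our upper bounds do not require greediness.

To *inspect* a point is to obtain its values of $g$ and $Q$, its successor and its predecessors. *Work* is the number of draws from $Q$ plus the number of inspections.

The *block* of $x$ is $B(x)=\{x,Tx,\dots,T^{m-1}x\}$. A *weighting* consists of numbers $\alpha_k(x)\ge0$, vanishing when $Q(x)=0$, such that
$$\sum_{k=0}^{m-1}\ \sum_{x:\,T^kx=y}\alpha_k(x)=1\qquad\text{whenever }g(y)\ne0.\tag{1}$$
For $x\sim Q$, the estimator
$$F_\alpha=\frac1{Q(x)}\sum_{k=0}^{m-1}\alpha_k(x)\,g(T^kx)\tag{2}$$
is unbiased for $\mathrm E_Pf$ [SS00]. We assume throughout that every $y$ with $g(y)\neq0$ lies in the block of some $x$ with $Q(x)>0$. Without this *coverage* condition no weighting exists.

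Two natural weightings can be far from the best. Take $m\ge2$.

*The weights of [SS00]* depend only on the shape of the search trees. Consider two paths $x\to y$ and $x'\to y'$, with $g=1$ at $y,y'$ and $g=0$ at $x,x'$. Put $Q(y)=Q(x')=\eta$ and $Q(x)=Q(y')=\frac12-\eta$. Any weighting that treats the paths alike has second moment at least $(\alpha_0(y)^2+(1-\alpha_0(y))^2)/\eta\ge1/(2\eta)$. This includes plain importance sampling. Putting all weight on $x$ and $y'$ gives $2/(\frac12-\eta)$.

*Weights proportional to $Q(x)$* give the balance heuristic [VG95], the direct analogue of NEO with a flat window. Consider a path $x\to y_1\to\dots\to y_{m-1}$. Let each $y_k$ also end the block of a start $x_k$, reached along a chain of its own. Put $g=1$ at the $y_k$ and $g=0$ elsewhere, and let $Q$ be uniform on $x,x_1,\dots,x_{m-1}$. The start $x$ alone contributes $m(m-1)^2/4$ to the second moment. Putting all weight on the $x_k$ gives $m(m-1)$.

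We will compete with a benchmark that covers more than weightings. Let $M\in[0,\infty]$ be the least constant such that, for all bounded $\psi\ge0$,
$$\Big(\sum_y|g(y)|\psi(y)\Big)^2\le M\ \mathrm E_{x\sim Q}\max_{y\in B(x)}\psi(y)^2.\tag{3}$$

**Lemma 1.** *Fix $T$. Consider any rule that computes a nonnegative estimate from $N$ independent starts, independent random bits, and the values of an integrand on the $N$ blocks. Suppose it is unbiased for the integrand $|g|1_A$, for every $A\subseteq X$. Then its output $F$ on $|g|$ satisfies $M\le N\,\mathrm EF^2$. In particular $M\le M^*$.*

**Proof.** If no block meets $A$, the outputs on $|g|$ and on $|g|1_{X\setminus A}$ agree. By nonnegativity, this event contributes at most $\sum_{X\setminus A}|g|$ to $\mathrm EF=Z$. Hence
$$\mathrm E\big[F\,1\{\text{some block meets }A\}\big]\ge\sum_A|g|.$$
Take $A=\{\psi>t\}$ and integrate over $t>0$. This gives $\sum|g|\psi\le\mathrm E[F\max\psi]$, with the maximum taken over all $N$ blocks. Apply Cauchy–Schwarz, and bound the squared maximum by the sum of the $N$ squared block maxima. For fixed $\alpha$, (2) is such a rule with $N=1$. ∎

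## 3 Windowed importance sampling

Let $a$ and $w$ be probability vectors on $\{0,\dots,n-1\}$, extended by zero to the integers. We call them *windows*. With the conventions $0/0=0$ and $t/0=\infty$ for $t>0$, put
$$\rho=\max_{0\le s<m}\ \sum_u\frac{w_{u-s}^2}{a_u}.$$
We use only windows with $\rho<\infty$. The appendix constructs the following ones explicitly.

**Lemma 2.** *For every $n\ge2m$ there are windows with $\rho\le1+\min\{1,\,16m^2/n^2\}$.*

The tree $\mathcal T_z$ has as nodes the pairs $(x,u)$ with $0\le u<n$ and $T^ux=z$. Its root is $(z,0)$, and the parent of $(x,u)$ is $(Tx,u-1)$. Every node counts as its own ancestor and descendant. Let $S$ bound the number of nodes in these trees. Then $S\ge n$, and for a non-merging search we may take $S=n$.

Give each node two masses,
$$\sigma(x,u)=a_uQ(x),\qquad\gamma(x,u)=w_u\,g(x).$$
For a set $Y$ of nodes, write $\sigma(Y)$, $\gamma(Y)$ and $|\gamma|(Y)$ for the sums of $\sigma$, $\gamma$ and $|\gamma|$ over $Y$. Each pair $(x,u)$ belongs to exactly one tree, so for $\phi\ge0$,
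$$\begin{aligned}\sum_z\sum_{v\in\mathcal T_z}\sigma(v)\phi(v)&=\sum_xQ(x)\sum_ua_u\phi(x,u),\\ \sum_z\sum_{v\in\mathcal T_z}|\gamma(v)|\phi(v)&=\sum_y|g(y)|\sum_uw_u\phi(y,u).\end{aligned}\tag{4}$$
In particular, the numbers $\Gamma_z=|\gamma|(\mathcal T_z)$ sum to $Z$. Separating the signs of $g$ also gives $\sum_z\gamma(\mathcal T_z)=\mathrm E_Pf$.

Since $\rho<\infty$, we have $a_{u+s}>0$ whenever $w_u>0$ and $0\le s<m$. Together with coverage, this shows that
$$\text{every node with }\gamma\ne0\text{ has a descendant with }\sigma>0.\tag{5}$$

> **Windowed importance sampling**
> - Draw $x\sim Q$ and $u\sim a$ independently, and follow the search to $z=T^ux$.
> - Inspect $\mathcal T_z$.
> - Return $W=\gamma(\mathcal T_z)/\sigma(\mathcal T_z)$.

Figure 1: The windowed procedure

The analysis rests on one inequality, which we state in the generality needed later.

**Lemma 3.** *For each $z$, let $Y_z\subseteq\mathcal T_z$ contain all descendants of its members. Then*
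$$\sum_z\frac{|\gamma|(Y_z)^2}{\sigma(Y_z)}\le\rho M.$$

**Proof.** Assume $M<\infty$, and let $h\ge0$ be bounded. For $v\in\mathcal T_z$, put $\phi(v)=h(z)$ if $v\in Y_z$ and $\phi(v)=0$ otherwise. Put $\psi(y)=\sum_uw_u\phi(y,u)$.

If $w_u>0$ and $0\le s<m$, then $(x,u+s)$ is a node, and it is a descendant of $(T^sx,u)$. Hence $\phi(T^sx,u)\le\phi(x,u+s)$. By Cauchy–Schwarz,
$$\psi(T^sx)^2\le\Big(\sum_uw_{u-s}\phi(x,u)\Big)^2\le\rho\sum_ua_u\phi(x,u)^2.$$
The right side does not depend on $s$. So (3) and (4) give
$$\Big(\sum_zh(z)\,|\gamma|(Y_z)\Big)^2\le\rho M\sum_zh(z)^2\sigma(Y_z).$$
Choose $h(z)=\min\{t,\ |\gamma|(Y_z)/\sigma(Y_z)\}$. Then $h(z)^2\sigma(Y_z)\le h(z)|\gamma|(Y_z)$, so the finite sum $\sum_zh(z)|\gamma|(Y_z)$ is at most $\rho M$. Let $t\to\infty$. ∎

**Theorem 1.** *The procedure of Figure 1 is unbiased, and $\mathrm EW^2\le\rho M$.*

**Proof.** The root $z$ has probability $\sigma(\mathcal T_z)$. By (5), this is positive whenever $\Gamma_z>0$. Hence $\mathrm EW=\sum_z\gamma(\mathcal T_z)=\mathrm E_Pf$. For the second moment, apply Lemma 3 with $Y_z=\mathcal T_z$. ∎

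## 4 Lazy importance sampling

When paths merge, Figure 1 may cost $S$ inspections per draw, so its guarantee on work times variance is of order $SM$. We now reduce this to order $mM+SZ^2$.

Traverse $\mathcal T_z$ depth first from its root. On first reaching a node $v$, lay down a half-open *segment* of length $\sigma(v)$ on the real line, immediately after the previous segment. Let $c(v)$ be its left end. The segments of the descendants of $v$ form an interval $H_v$ that begins at $c(v)$. If $v'$ is an ancestor of $v$, let $D(v,v')$ be the sum of $|\gamma|$ along the path from $v$ to $v'$, including both ends.

> **Lazy importance sampling**, with threshold $\lambda\ge0$
> - Draw $x\sim Q$ and $u\sim a$ independently. Put $v=(x,u)$ and follow the search to $z=T^ux$.
> - Draw a position $\zeta$ uniformly from the segment of $v$. Only the offset $\zeta-c(v)$ is needed.
> - Accept if $\lambda\,(\zeta-c(v'))<D(v,v')$ for some ancestor $v'$ of $v$. Otherwise return $W=0$.
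> - On acceptance, inspect $\mathcal T_z$ and compute the total length $|A_z|$ of the set $A_z$ of positions that would be accepted. Return $W=\gamma(\mathcal T_z)/|A_z|$.

Figure 2: The lazy procedure

The acceptance test is carried out by running the traversal backward from its first visit to $v$. The traversal consists of fewer than $2S$ visits. Let $c_i$ be the point on the line reached just before visit $i$. At visit $i$ we know $\zeta-c_i$, and we step back to the preceding visit, if there is one, provided
$$\lambda\,(\zeta-c_i)<D(v,\text{root}).\tag{6}$$
Each step inspects at most one new node. Once (6) fails, no ancestor first visited earlier can cause acceptance, so the test is decided. Let $C(\lambda)$ be the number of nodes that the procedure inspects off the path from $v$ to the root.

**Theorem 2.** *For every $\lambda\ge0$, the procedure of Figure 2 is unbiased, and*
$$\sqrt{\mathrm EW^2}\le\sqrt{\rho M}+\sqrt{\lambda Z},\qquad C(\lambda)\le S,\qquad\mathrm E\,C(\lambda)\le\frac{3SZ}{\lambda}.$$

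**Proof.** The probability that the root is $z$ and $\zeta$ falls in a given set of positions equals the length of that set.

*Unbiasedness.* If $\gamma(v)\ne0$, then $H_v$ has positive length by (5), and the positions close enough to its left end are accepted. Thus $|A_z|>0$ whenever $\Gamma_z>0$. It follows that $\mathrm EW=\sum_z\gamma(\mathcal T_z)=\mathrm E_Pf$ and $\mathrm EW^2\le\sum_z\Gamma_z^2/|A_z|$.

*The accepted set.* We claim there is a set $Y_z$, closed under taking descendants, with
$$\sigma(Y_z)\le|A_z|,\qquad|\gamma|(\mathcal T_z\setminus Y_z)\le\lambda|A_z|\le\Gamma_z.\tag{7}$$
For $\lambda=0$, take $Y_z=\{v:D(v,\text{root})>0\}$.

For $\lambda>0$, let $e(v)$ be the maximum of $c(v')+D(v,v')/\lambda$ over the ancestors $v'$ of $v$. A position in the segment of $v$ is accepted exactly when it is less than $e(v)$. Moreover,
$$e(v)=s(v)+|\gamma(v)|/\lambda,\qquad s(v)=\max\{c(v),\,e(\text{parent of }v)\},$$
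with $s=c$ at the root. This is Lindley's recursion for a queue [Lin52]. Each node submits a job of length $|\gamma(v)|/\lambda$, which is abandoned when the traversal leaves its subtree. Put
$$K_v=[s(v),e(v))\cap H_v.$$

The sets $K_v$ are disjoint. If $v'$ is a proper ancestor of $v$, then $s(v)\ge e(v')$. If neither node is an ancestor of the other, then $H_v$ and $H_{v'}$ are disjoint.

Their union is $A_z$. A position in $K_v$ lies in the segment of a descendant of $v$. Since $e$ does not decrease on passing to descendants, that position is accepted. Conversely, suppose $\zeta\in H_v$ and $\zeta<e(v)$. Either $\zeta\in K_v$, or $c(v)\le\zeta<s(v)$. In the second case $s(v)=e(\text{parent of }v)$, and we repeat the argument at the parent. The second case cannot occur at the root.

Since $|K_v|\le|\gamma(v)|/\lambda$, we obtain $\lambda|A_z|\le\Gamma_z$. Now let $Y_z$ consist of the nodes $v$ for which $e(v)$ exceeds the right end of $H_v$. On passing to a descendant, $e$ does not decrease and this right end does not increase. So $Y_z$ is closed under taking descendants. The segment of each $v\in Y_z$ is wholly accepted, and $|K_v|=|\gamma(v)|/\lambda$ for each $v\notin Y_z$. This proves (7).

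*Second moment.* By (7), whenever $\Gamma_z>0$,
$$\frac{\Gamma_z}{\sqrt{|A_z|}}\le\frac{|\gamma|(Y_z)}{\sqrt{\sigma(Y_z)}}+\sqrt{\lambda\Gamma_z}.$$
Take the $\ell^2$ norm over $z$, and use Lemma 3 and $\sum_z\Gamma_z=Z$.

*Work.* Clearly $C(\lambda)\le S$. By (6), a step back from visit $i$ requires $c_i\le\zeta<c_i+\Gamma_z/\lambda$. So the backward steps in $\mathcal T_z$ contribute at most $2S\Gamma_z/\lambda$ to $\mathrm E\,C(\lambda)$. The full inspection contributes at most $S|A_z|\le S\Gamma_z/\lambda$. Sum over $z$. ∎

A good threshold is of order $SZ/m$, but $Z$ is unknown. Figure 3 chooses the threshold from a pilot sample. The symmetry argument used below to bound its work is the one behind conformal risk control [ABF+24].

> **Lazy importance sampling with an integer budget $L$**
> - Take the windows of Lemma 2 with $n=2m$, and put $N=\lceil L/m\rceil$.
> - Make $N$ independent pilot draws $(x,u,\zeta)$, with cost functions $C_1,\dots,C_N$.
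> - Let $\hat\lambda$ be the least $\lambda\ge0$ with $\sum_iC_i(\lambda)\le L$.
> - Return the mean $\hat f$ of $N$ fresh runs of Figure 2 with threshold $\hat\lambda$.

Figure 3: Choosing the threshold

Each $C_i$ is determined by finitely many strict inequalities in $\lambda$. It is a nonincreasing, right-continuous step function, and almost surely it vanishes for large $\lambda$. Hence $\hat\lambda$ exists.

To find it, lower $\lambda$ from infinity and continue each pilot as its tests require. The next breakpoint can always be computed from the nodes already inspected. Stop when $\lambda$ reaches zero or the count first exceeds $L$. This takes at most $L+1$ inspections off the forward paths.

**Theorem 3 (main result).** *If $L\ge2S$, the procedure of Figure 3 is unbiased, has expected work $O(L)$, and satisfies*
$$\operatorname{Var}\hat f\le\frac{4mM+18SZ^2}{L}.$$

**Proof.** Given the pilots, $\hat f$ is unbiased. By Theorem 2 and $\rho\le2$,
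$$\operatorname{Var}\hat f\le\frac{4M+2Z\,\mathrm E\hat\lambda}{N}.\tag{8}$$
If $\hat\lambda>\lambda$, then $\sum_iC_i(\lambda)>L$. Each term is at most $S\le L/2$, so $\sum_{i\ne j}C_i(\lambda)C_j(\lambda)\ge L^2/2$. Independence and Markov's inequality give
$$\Pr(\hat\lambda>\lambda)\le\frac{2N^2(3SZ/\lambda)^2}{L^2}=\Big(\frac{\lambda_0}{\lambda}\Big)^2,\qquad\lambda_0=\frac{3\sqrt2\,NSZ}{L}.$$
Hence $\mathrm E\hat\lambda\le2\lambda_0\le9NSZ/L$. Substituting in (8) proves the variance bound.

For the work, let $C_0$ be the cost function of a fresh run. Let $\lambda'$ be the least $\lambda$ with $\sum_{i=0}^NC_i(\lambda)\le L+S$. Then $\lambda'\le\hat\lambda$, and $\lambda'$ is symmetric in the $N+1$ draws. Therefore
$$\mathrm E\,C_0(\hat\lambda)\le\mathrm E\,C_0(\lambda')\le\frac{L+S}{N+1}.$$
The expected work is at most $2N(2m+1)+(L+1)+(L+S)=O(L)$. ∎

Multiplying $g$ by a positive constant multiplies $\hat f$ by that constant. The procedure therefore also estimates unnormalized sums and normalizing constants in graphical models.

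## 5 Lower bounds

We now allow any randomized, adaptive algorithm, biased or not. It may draw from $Q$ and inspect any point that a previous operation has returned. Points are named in order of appearance, so their names carry no information.

Consider the finite problems with $f\ge0$ and a greedy search for which some weighting has variance at most $VZ^2$. The *optimal work* for a class of such problems is the least worst-case expected work that guarantees root mean squared error at most $\delta Z$.

**Theorem 4.** *Let $m\ge2$ and $0<\delta\le1/25$. The following hold with absolute constants.*

*(a) If $V\ge1$ and $S\ge2m$, the optimal work for searches whose trees with $n=2m$ have at most $S$ nodes is*
$$\Theta\Big(\frac{mV+S}{\delta^2}\Big).$$

*(b) For every $V\ge0$, the optimal work for non-merging searches is*
$$\Theta\Big(\frac{m(V+\sqrt V)}{\delta^2}+\frac m\delta\Big).$$

*Unbiased estimators attain both rates.*

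**Proof of the upper bounds.** Lemma 1 gives $M\le(1+V)Z^2$. Theorem 3 then gives (a), and with $S=2m$ it gives (b) for $V\ge1$.

For $V<1$, put $\tau=\max\{\sqrt V,\delta\}$ and use Figure 1 with $n=\lceil2m/\tau\rceil$. Its variance is at most
$$\big((1+4\tau^2)(1+V)-1\big)Z^2\le9\tau^2Z^2.$$
Averaging $\lceil9\tau^2/\delta^2\rceil$ runs takes work $O(m\tau/\delta^2)$.

**Proof of the lower bounds.** We use Le Cam's two-point method. By enlarging $\delta$ slightly, we may assume it is rational.

Each problem below consists of many disjoint components of two types, *ordinary* and *special*. Every point has $Q$-mass $0$ or $q_0$, and a draw lands in a special component with probability $\pi$. We compare two values $\pi_0,\pi_1$, with the same $q_0$, whose totals satisfy $Z_1\ge(1+10\delta)Z_0$. Neighbors are the points joined by a search step, and ties are broken in the stated direction of search. All the searches are then greedy.

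Suppose an algorithm succeeds with expected work $L$, and stop it after $16L$ operations. We have $(1+4\delta)Z_0<(1-4\delta)Z_1$. By the inequalities of Chebyshev and Markov, the algorithm distinguishes the two problems with each error probability at most $1/8$.

Take $q_0$ so small that two draws rarely meet the same component. We may then pass to an ideal experiment in which every draw enters a new component of independent type. Its two transcript laws are at total variation distance at least $0.7$.

In each construction we designate some *telling* points, and we disclose a component's type when one of them is inspected. Before that, the answers in the component depend neither on its type nor on $\pi$. For a specified $K$, the first $i$ inspections in a component will include a telling point with probability at most $i/K$.

Let $R$ be the number of types disclosed. Fix the random bits and all components but one. Until it meets a telling point, the algorithm inspects that component in a fixed order, up to some fixed number $j$ of points. It learns the type with probability at most $\min\{j,K\}/K$. Its expected number of inspections there is at least
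$$\sum_{i=0}^{j-1}(1-i/K)_+\ge\tfrac12\min\{j,K\}.$$
Summing over components gives $\mathrm E_0R\le32L/K$, where $\mathrm E_0$ refers to $\pi_0$.

By the chain rule, the relative entropy between the transcripts is $\mathrm E_0R$ times that between the two Bernoulli laws. The latter is at most $(\pi_1-\pi_0)^2/(\pi_1(1-\pi_1))$. Also, the total variation distance is at most $\mathrm E_0R$. Using Pinsker's inequality for the first bound, we get
$$L=\Omega\Big(\frac{K\,\pi_1(1-\pi_1)}{(\pi_1-\pi_0)^2}\Big)\qquad\text{and}\qquad L=\Omega(K).\tag{9}$$

*The term $mV/\delta^2$, for $V\ge1$.* A component is a search path of $m$ points, with $Q$-mass only at the first. The last point is telling, so $K=m$. Put $g=1$ at the last point of a special component and $g=0$ everywhere else.

Then $Z=\pi/q_0$, and (2) has second moment $Z^2/\pi$. Take $\pi_0=1/\lfloor1+V\rfloor$ and $\pi_1=(1+10\delta)\pi_0\le0.7$. Now (9) gives $L=\Omega(mV/\delta^2)$.

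*The term $S/\delta^2$, for $V\ge1$.* The previous bound covers $S<4m$, so assume $S\ge4m$ and put $K=S-2m$. A component has a center with $g=1$, and $K+1$ leaves with $g=0$ that step to the center. Including dummy points, every tree has at most $S$ nodes.

Mark two distinct leaves at random. Both have mass $q_0$ in a special component, and only the first does in an ordinary one. All other points have mass zero. The telling point is the marked leaf that was not drawn, which is uniform among $K$ leaves.

Sharing the weight equally among the leaves of positive mass makes (2) equal to $1/q_0$ or $1/(2q_0)$. Thus $Z=(1-\pi/2)/q_0$, and the second moment is at most $Z/q_0\le2Z^2$. Take $\pi_0=3/4$ and $\pi_1=3/4-12.5\,\delta\ge1/4$. Now (9) gives $L=\Omega(S/\delta^2)$. This completes (a), and also (b) for $V\ge1$.

*The terms $m/\delta$ and $m\sqrt V/\delta^2$, for $V<1$.* A component is a path $1\to2\to\dots\to\ell$ with $g=1$ and $Q=q_0$ at every point. A special component continues through $m-1$ further points with $g=1$ and $Q=0$.

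Put $\kappa=(m-1)/\ell$, and identify point $j$ with the interval $(j-1,j]$. In a special component, assign to start $i$ the interval $((i-1)(1+\kappa),\,i(1+\kappa)]$. This lies in $(i-1,\,i+m-1]$, so the overlap lengths define a weighting. In an ordinary component, use plain importance sampling. Then (2) takes the values $(1+\kappa)/q_0$ and $1/q_0$. Hence $Z=(1+\pi\kappa)/q_0$, and the variance is at most $\pi(1-\pi)\kappa^2Z^2$.

Let points $1$ and $\ell$ be telling. The first $i$ inspected points form an interval around a uniform start. They include a telling point with probability at most $(i+1)/\ell$, so we may take $K=\ell/2$.

First choose $\ell=\lfloor(m-1)/(10\delta)\rfloor$, $\pi_0=0$ and $\pi_1=1$. Both variances are zero, and the second bound in (9) gives $L=\Omega(m/\delta)$. This suffices if $\sqrt V<52\delta$.

Otherwise choose $\ell=\lceil(m-1)/\sqrt V\rceil$, so that $\sqrt V/2\le\kappa\le\sqrt V$. Take $\pi_0=1/4$ and $\pi_1=1/4+13\delta/\kappa\le3/4$. Then $Z_1/Z_0\ge1+10\delta$, and (9) gives $L=\Omega(\ell\kappa^2/\delta^2)=\Omega(m\sqrt V/\delta^2)$. ∎

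The star in the second construction can be replaced by a complete binary tree of depth $m-1$. Thus work $\Omega(2^m/\delta^2)$ can be necessary even when each point has at most two predecessors.

## 6 Continuous case

Let $X$ be a standard Borel space with a $\sigma$-finite measure $\mu$. Let $P$ and $Q$ have densities $p$ and $q$, and put $g=fp$. Suppose $X$ splits into countably many Borel pieces on which the Borel map $T$ is injective. Numbering the pieces orders the predecessors measurably. Suppose also that a measurable $J:X\to(0,\infty)$ satisfies
$$\int\sum_{x:\,Tx=y}\phi(x)\,\mu(dy)=\int\phi(x)J(x)\,\mu(dx)\qquad\text{for all measurable }\phi\ge0.\tag{10}$$
Dummy chains carry copies of the measure, with $J=1$. Coverage and (1) are now required almost everywhere.

In $\mathbb R^d$, (10) holds with $J=|\det DT|$ whenever $T$ agrees on each piece with a $C^1$ diffeomorphism between open sets. This follows by changing variables on each piece and summing. The grid walk of [SS00] is a piecewise translation, with $J=1$. Gradient ascent on a $C^2$ objective is also covered, provided it stops wherever $DT$ is singular and its trees are finite. It need not be invertible.

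Put $J_u(x)=\prod_{i=0}^{u-1}J(T^ix)$. The weighted estimator and the node masses become
$$F_\alpha=\frac1{q(x)}\sum_{k=0}^{m-1}\alpha_k(x)g(T^kx)J_k(x),\qquad\sigma(x,u)=\frac{a_uq(x)}{J_u(x)},\qquad\gamma(x,u)=\frac{w_ug(x)}{J_u(x)}.$$
An inspection now also returns $J$. The products $J_u$ are available because we inspect a node off the forward path only after its ancestors. For a diffeomorphism $T$, the NEO estimators with windows in $\{0,\dots,m-1\}$ are of the form $F_\alpha$.

**Theorem 5.** *Lemmas 1 and 3 and Theorems 1–3 hold in this setting, with sums over $X$ replaced by integrals.*

**Proof.** Applying (10) $u$ times gives
$$\int\sum_{x:\,T^ux=z}\frac{\phi(x)}{J_u(x)}\,\mu(dz)=\int\phi\,d\mu.$$
This shows that $F_\alpha$ is unbiased, and it gives both identities in (4). The first identity says that the root and the drawn node have joint density $\sigma(v)$ with respect to $\mu(dz)$ and counting measure on $\mathcal T_z$. So the root and $\zeta$ have density one, on the union of the segments, with respect to $\mu(dz)\,d\zeta$. The second identity and coverage give (5) for almost every $z$.

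Every other step either takes place within one finite tree or uses an inequality valid on any measure space. ∎

## 7 Sampling with a single backward walk

By Theorem 4, competing with all weightings has a cost that depends on $S$. To compete with the weights of [SS00], one random path through the tree is enough. Such paths were used by Knuth [Knu75], and they play the role of the backward kernels of [DDJ06].

Assume $q>0$ wherever $g\ne0$. Give every point without a predecessor an infinite chain of dummy predecessors, and let $b(y)\ge1$ count the predecessors of $y$.

> **Windowed sampling along one path**
> - Draw $x_0\sim Q$ and $u\sim a$ independently. Put $x_k=T^kx_0$ for $1\le k\le u$.
> - For $k=0,-1,\dots,u-n+2$, choose $x_{k-1}$ uniformly among the predecessors of $x_k$.
> - Define $r_k$ by $r_0=1$ and $r_{k+1}=r_kJ(x_k)/b(x_{k+1})$.
> - Return
> $$W=\frac{\sum_kw_{u-k}\,g(x_k)\,r_k}{\sum_ka_{u-k}\,q(x_k)\,r_k}.$$

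Figure 4: A procedure that inspects at most $n$ points

**Theorem 6.** *The procedure of Figure 4 is unbiased. Let $F$ be plain importance sampling, or the estimator of [SS00] with any branching parameter and any block length at most $m$, applied to $|f|$ with the same search. With the windows of Lemma 2,*
$$\mathrm EW^2\le\big(1+\min\{1,\,16m^2/n^2\}\big)\,\mathrm EF^2.$$

**Proof.** We pass to the natural extension of $T$, as in ergodic theory. Let $\Omega$ be the space of backward paths $\omega=(x_0,x_{-1},\dots)$. Give it the measure $\Lambda$ obtained from $\mu(dx_0)$ and the uniform backward walk. Regard $g$ and $q$ as functions of $x_0$.

The map $\theta\omega=(Tx_0,x_0,x_{-1},\dots)$ is a bijection. If $\bar\phi(x)$ is the mean of $\phi$ over backward walks from $x$, then (10) gives
$$\int\phi(\theta^{-1}\omega)\,\Lambda(d\omega)=\int\sum_{x:\,Tx=y}\frac{\bar\phi(x)}{b(y)}\,\mu(dy)=\int\phi(\omega)\,\frac{J(x_0)}{b(Tx_0)}\,\Lambda(d\omega).$$
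So $\theta$ is a non-merging search with Jacobian $J(x_0)/b(Tx_0)$, and Figure 4 is Figure 1 for $\theta$. By Theorem 5, it remains to show that $F$ comes from a weighting on $\Omega$. For plain importance sampling, take $\alpha_0=1$.

For the estimator of [SS00], with parameter $b$ and block length $l\le m$, write $S_{b,j}=1+b+\dots+b^{j-1}$. For $k<l$, put
$$\alpha_k(\omega)=\begin{cases}b^k/S_{b,l}&\text{if }x_0\text{ is a real point with a real predecessor},\\ b^kS_{b,l-k}/S_{b,l}&\text{if }x_0\text{ is a real point with none},\\ 0&\text{if }x_0\text{ is a dummy point}.\end{cases}$$
Along each backward path from a real point these weights sum to one, because $S_{b,k}+b^kS_{b,l-k}=S_{b,l}$. The Jacobian of $\theta^k$ supplies the factors $1/b(Tx_0),\dots,1/b(T^kx_0)$. The product is the weight in equation (2) of [SS00]. (The leaf factor is printed there as $S_{b,l-k+2}$. We read it as $S_{b,l-k}$, the value for which the weights sum to one.) ∎

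In the first example of Section 2, Figure 4 has second moment at most $4/(\frac12-\eta)$. Every $F$ in Theorem 6 has second moment at least $1/(2\eta)$. The improvement is therefore unbounded as $\eta\to0$.

## 8 Conclusions

The unbiasedness theorem for greedy importance sampling can be strengthened to a comparison with the best possible weights. The comparison holds for merging searches and for steps that change volume. Merging adds a term of order $S/\delta^2$ to the work, and this term cannot be removed.

The guarantees are relative to the given search, so they do not say that greedy search suits a particular model. For merging searches we have determined the optimal work only when $V\ge1$. We have not tested the procedures numerically. Choosing the search and its length from the data remains a natural next problem.

## A Appendix

We prove Lemma 2. First let $a$ be uniform on $\{0,\dots,n-1\}$ and $w$ uniform on $\{0,\dots,n-m\}$. Then $\rho=n/(n-m+1)\le2$. This equals $1$ if $m=1$. For $2m\le n\le14m$ we have
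$$\rho-1\le\frac m{n-m}\le\frac{16m^2}{n^2},$$
because $t^2\le16(t-1)$ on $[2,14]$.

Now let $m\ge2$ and $n>14m$. Put $d=\lfloor m/2\rfloor$, $r=\lfloor(n+1)/2\rfloor-d$ and $\beta_u=(r-|u|)_+$. Then $r\ge13n/28$, and
$$A=\sum_u\beta_u^2=\frac{r(2r^2+1)}3\ge\frac{2r^3}3.$$
There are $n_0\le n$ integers with $|u|<r+d$. On these, take $a_u$ proportional to $c_u=\beta_u^2+d^2$, and $w_u$ proportional to $\beta_{u+d}^2$. A common translation moves both windows into $\{0,\dots,n-1\}$ without changing $\rho$.

Fix $0\le s<m$ and put $y_u=\beta_{u+d-s}^2=Aw_{u-s}$. Since $|d-s|\le d$, the sequence $y$ is supported on $|u|<r+d$. Also $\Delta_u=\beta_{u+d-s}-\beta_u$ satisfies $|\Delta_u|\le d$. By Cauchy–Schwarz,
$$(y_u-c_u)^2=\Big(\beta_u\cdot2\Delta_u-d\cdot\frac{d^2-\Delta_u^2}{d}\Big)^2\le c_u\,\frac{(d^2+\Delta_u^2)^2}{d^2}\le4d^2c_u.$$
Put $\varepsilon=n_0d^2/A$, so that $\sum_uc_u=A(1+\varepsilon)$. Then
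$$\sum_u\frac{y_u^2}{c_u}=\sum_u\Big(2y_u-c_u+\frac{(y_u-c_u)^2}{c_u}\Big)\le A(1+3\varepsilon).$$
Hence $\rho\le(1+\varepsilon)(1+3\varepsilon)$. Finally,
$$\varepsilon\le\frac38\Big(\frac{28}{13}\Big)^3\frac{m^2}{n^2}\le\frac{3.75\,m^2}{n^2}<0.02,$$
so $\rho-1\le4.06\,\varepsilon\le16m^2/n^2<1$. ∎

## References

[ABF+24] A. Angelopoulos, S. Bates, A. Fisch, L. Lei and T. Schuster. Conformal risk control. *ICLR*, 2024.

[ACZ24] C. Andrieu, M. Camara Escudero and C. Zhang. Monte Carlo sampling with integrator snippets. arXiv:2404.13302.

[CRT05] B. Chazelle, R. Rubinfeld and L. Trevisan. Approximating the minimum spanning tree weight in sublinear time. *SIAM J. Comput.*, 2005.

[CV22] Y. Cao and E. Vanden-Eijnden. Learning optimal flows for non-equilibrium importance sampling. arXiv:2206.09908.

[DDJ06] P. Del Moral, A. Doucet and A. Jasra. Sequential Monte Carlo samplers. *J. Roy. Statist. Soc. B*, 2006.

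[Knu75] D. Knuth. Estimating the efficiency of backtrack programs. *Math. Comp.*, 1975.

[Lin52] D. Lindley. The theory of queues with a single server. *Proc. Cambridge Philos. Soc.*, 1952.

[Nea94] R. Neal. An improved acceptance procedure for the hybrid Monte Carlo algorithm. *J. Comput. Phys.*, 1994.

[PZ20] M. Patone and L.-C. Zhang. Incidence weighting estimation under bipartite incidence graph sampling. arXiv:2004.04257.

[RV19] G. Rotskoff and E. Vanden-Eijnden. Dynamical computation of the density of states and Bayes factors using nonequilibrium importance sampling. *Phys. Rev. Lett.*, 2019. arXiv:1809.11132.

[Sch99] D. Schuurmans. Greedy importance sampling. *NIPS*, 1999.

[SS00] D. Schuurmans and F. Southey. Monte Carlo inference via greedy importance sampling. *UAI*, 2000. arXiv:1301.3890.

[SSG02] F. Southey, D. Schuurmans and A. Ghodsi. Regularized greedy importance sampling. *NIPS*, 2002.

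[TJL+21] A. Thin, Y. Janati, S. Le Corff, C. Ollion, A. Doucet, A. Durmus, É. Moulines and C. Robert. NEO: Non equilibrium sampling on the orbit of a deterministic transform. arXiv:2103.10943.

[VG95] E. Veach and L. Guibas. Optimally combining sampling techniques for Monte Carlo rendering. *SIGGRAPH*, 1995.
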